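# Upper stability for vector equilibrium problems without joint continuity: an exact criterion in separable normed spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dai and Linh showed that solution maps of Minty and Stampacchia vector equilibrium problems are closed when the objective is cone-semicontinuous in the solution variable and the parameter, but only cone-hemicontinuous in the test variable. Their feasible map is closed and lower continuous, and its values are compact convex sets with nonempty interior, which forces finite dimension. We ask for which decision spaces and parameter spaces the theorem remains true without compactness.

Let $E$ be a separable normed space and $\kappa$ an infinite cardinal. We prove that the theorem holds for all parameter spaces of character at most $\kappa$ if and only if the open unit ball of $E$ cannot be covered by $\kappa$ relatively closed sets that polytopes can avoid after arbitrarily small moves of their vertices. In every separable infinite-dimensional Banach space, the least size of such a cover is the covering number $\operatorname{cov}(\mathcal M)$ of the meager ideal. For first countable parameter spaces, the condition on $E$ lies strictly between the Baire property and barrelledness. These two properties are characterized, in all normed spaces, by variants of the theorem with a larger and a smaller class of feasible sets.

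**Key words:** Vector equilibrium problem, Upper stability, Cone-hemicontinuity, Baire space, Barrelled space

## INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequalities of Giannessi [1] and include vector optimization as a special case [2]. Upper stability means that limits of solutions of perturbed problems solve the limit problem. When the feasible set moves, a test point of the limit problem need not be feasible for the perturbed ones. The usual proofs therefore move the test point too, and use joint continuity of the objective [3], continuous convergence [4], or monotonicity [5].

Interior points offer another approach. In finite dimensions, an interior point of the lower limit of a sequence of convex sets eventually belongs to the sets, so it can be kept fixed. Giuli [6] used this fact for pseudomonotone and quasimonotone Ky Fan inequalities. Its Banach space version, used by Lignola and Morgan [7], assumes that the sets contain a common ball. Dai and Linh [8, Theorems 3.8 and 3.9] used the same fact to remove joint continuity from vector equilibrium problems without assuming monotonicity. Their statements are made in topological vector spaces, but a compact set with nonempty interior exists only in finite dimensions. Moreover, the fact about interior points fails in every infinite-dimensional Banach space (Example 3.10).

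This paper asks: *for which decision spaces and parameter spaces is the theorem of Dai and Linh true if the feasible sets are closed instead of compact?* We know of no earlier necessary condition on either space. The answer depends on one cardinal $\mathfrak z(E)$ attached to the normed decision space $E$ (Definition 2.3). Under the separate continuity assumptions (A1)–(A3) of Section 3, we prove the following equivalences.

| Feasible sets | Parameter spaces | The solution map is always closed if and only if |
|---|---|---|
| convex bodies in a separable $E$ | character at most $\kappa$, with $\kappa$ infinite | $\kappa<\mathfrak z(E)$ |
| convex bodies | arbitrary | $\dim E<\infty$ |
| regular closed sets, convex at the reference parameter | first countable | $E$ is a Baire space |
| slices of the unit ball | first countable | $E$ is barrelled |

Every failure is witnessed by a scalar Minty variational inequality with bounded continuous operators and nonempty solution sets. We also show that $\mathfrak z(E)=\operatorname{cov}(\mathcal M)$ for separable infinite-dimensional Banach spaces. Finally, suppose that $E$ is separable, is Borel in its completion, and contains a dense continuous linear image of a Banach space. Then the theorem holds for convex bodies and first countable parameter spaces exactly when $E$ is complete.

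The category argument for sufficiency is in the spirit of the Banach–Steinhaus theorem. The sets that define $\mathfrak z(E)$ are an affine analogue of the $Z$-sets of infinite-dimensional topology. Section 4 adapts ideas of Banakh [9, 10] and parallels a result of Banakh, Morayne, Rałowski and Żeberski [11].

Section 2 fixes the terminology and introduces $\mathfrak z(E)$. Section 3 proves the necessary and sufficient conditions for upper stability. Section 4 evaluates them in particular spaces.

## PRELIMINARIES

Let $E\ne\{0\}$ be a real normed space with open unit ball $B$ and closed unit ball $\overline B$, and let $X\subset E$. Let $Y\neq\{0\}$ be a Hausdorff topological vector space and $C\subset Y$ a closed convex pointed cone with nonempty interior. The parameter space $\Lambda$ is a Hausdorff topological space. It has *character at most* $\kappa$ if every point has a neighborhood base of cardinality at most $\kappa$.

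A *polytope* is the convex hull of a nonempty finite set. A *convex body* is a closed convex set with nonempty interior. A *slice* is a convex body of the form $\overline B\cap\{u\ge c\}$, where $u\in E^*\setminus\{0\}$ and $c\in\mathbb R$. In particular, $\overline B$ is a slice. A nonempty set is *regular closed* if it is the closure of its interior. Every convex body is regular closed.

**Definition 2.1.** [2, 12] A map $g$ from a topological space into $Y$ is *$C$-lower semicontinuous* ($C$-lsc) at $\bar p$ if, for every neighborhood $V$ of $0$, we have $g(p)\in g(\bar p)+V+C$ for all $p$ near $\bar p$. A map $g:X\to Y$ is *$C$-lower hemicontinuous* if $t\mapsto g(y+t(y'-y))$, $t\in[0,1]$, is $C$-lsc at $0$ for every segment $[y,y']\subset X$. The upper notions are obtained by replacing $g$ with $-g$.

Since $\operatorname{int}C+C\subset\operatorname{int}C$, the set $\{p\mid g(p)\notin\operatorname{int}C\}$ is closed whenever $g$ is $C$-lsc.

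**Definition 2.2.** A set-valued map $F:\Lambda\rightrightarrows X$ is

(a) *lower continuous* (l.c.) at $\bar\lambda$ if every open set meeting $F(\bar\lambda)$ meets $F(\lambda)$ for all $\lambda$ near $\bar\lambda$;

(b) *upper continuous* (u.c.) at $\bar\lambda$ if every open set containing $F(\bar\lambda)$ contains $F(\lambda)$ for all $\lambda$ near $\bar\lambda$;

(c) *closed* at $\bar\lambda$ if $\bar x\in F(\bar\lambda)$ whenever $(\bar\lambda,\bar x)$ lies in the closure of the graph of $F$ in $\Lambda\times X$.

**Definition 2.3.** Let $V\subset E$ be nonempty, open and convex. A relatively closed set $A\subset V$ is *avoidable in $V$* if, for every $k\in\mathbb N$, the set
$$W_k(A)=\{(z_1,\dots,z_k)\in V^k\mid \operatorname{conv}\{z_1,\dots,z_k\}\cap A=\varnothing\}$$
is dense in $V^k$. We denote by $\mathfrak z(E)$ the least cardinality of a cover of $B$ by sets avoidable in $B$. If there is no such cover, we put $\mathfrak z(E)=\infty$, which is larger than every cardinal.

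**Lemma 2.4.**

(a) Avoidable sets are nowhere dense, and a finite union of sets avoidable in $V$ is avoidable in $V$.

(b) If $A$ is avoidable in $V$, $r>0$ and $y+rB\subset V$, then $\{z\in B\mid y+rz\in A\}$ is avoidable in $B$.

(c) We always have $\mathfrak z(E)\ge\aleph_0$. Moreover, $\mathfrak z(E)=\infty$ if and only if $\dim E<\infty$.

*Proof.* (a) The case $k=1$ gives the first claim. Each $W_k(A)$ is open, because polytopes are compact and $V\setminus A$ is open. The second claim follows from $W_k(A\cup A')=W_k(A)\cap W_k(A')$.

(b) Intersect $W_k(A)$ with the open set $(y+rB)^k$ and rescale.

(c) By (a), there is no finite cover. If $\dim E<\infty$, each point of $B$ is interior to a simplex in $B$, and so belongs to all simplices with nearby vertices. Hence only the empty set is avoidable. If $\dim E=\infty$, a polytope can be moved off a point $a$ by a small translation in a direction outside the span of $a$ and the vertices. Hence singletons are avoidable. ∎

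We use two standard facts [13]. A normed space fails to be Baire exactly when it is a countable union of closed nowhere dense sets. It is barrelled exactly when every pointwise bounded subset of its dual is norm bounded.

The cardinal $\operatorname{cov}(\mathcal M)$ is the least number of nowhere dense sets that cover $\mathbb R$. The same number is obtained for every nonempty Polish space without isolated points. It equals $\aleph_1$ under the continuum hypothesis and $2^{\aleph_0}$ under Martin's axiom [14].

**Lemma 2.5.** [14, Theorem 2.4.1] There is a set $H\subset\mathbb N^{\mathbb N}$ of cardinality $\operatorname{cov}(\mathcal M)$ such that, for every $g\in\mathbb N^{\mathbb N}$, some $h\in H$ satisfies $h(n)\ne g(n)$ for all but finitely many $n$.

## UPPER STABILITY FOR MINTY AND STAMPACCHIA VECTOR EQUILIBRIUM PROBLEMS

Given $K:\Lambda\rightrightarrows X$ and $f:X\times X\times\Lambda\to Y$, consider the Minty problem

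(PMEP) find $\bar x\in K(\lambda)$ such that $f(y,\bar x,\lambda)\notin\operatorname{int}C$ for all $y\in K(\lambda)$.

Its solution set is denoted by $\Omega(\lambda)$. The following assumptions are taken from [8, Theorem 3.8].

(A1) $K$ is closed and l.c. on $\Lambda$.

(A2) For each $y\in X$, the map $f(y,\cdot,\cdot)$ is $C$-lsc on $X\times\Lambda$.

(A3) For each $(x,\lambda)\in X\times\Lambda$, the map $f(\cdot,x,\lambda)$ is $C$-lower hemicontinuous.

For an infinite cardinal $\kappa$, we call $E$ *$\kappa$-stable* if $\Omega$ is closed for every problem (PMEP) in $E$ such that (A1)–(A3) hold, the values of $K$ are convex bodies, and $\Lambda$ has character at most $\kappa$.

The first lemma shows that test points need only be feasible frequently, rather than eventually.

**Lemma 3.1.** For the problem (PMEP), assume (A2) and (A3). Let $(\lambda_i,x_i)_{i\in I}$ be a net in the graph of $\Omega$ converging to $(\bar\lambda,\bar x)$, where $K(\bar\lambda)$ is a convex body containing $\bar x$. Put
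$$L=\bigcap_{j\in I}\bigcup_{i\ge j}K(\lambda_i).$$
Suppose that
$$\text{for each }y\in\operatorname{int}K(\bar\lambda)\text{ there is }z\in E\text{ with }y+z/n\in L\text{ for all large }n.\tag{1}$$
Then $\bar x\in\Omega(\bar\lambda)$.

*Proof.* Let $S=\{y\in K(\bar\lambda)\mid f(y,\bar x,\bar\lambda)\notin\operatorname{int}C\}$. If $y\in L\cap K(\bar\lambda)$, then $f(y,x_i,\lambda_i)\notin\operatorname{int}C$ for a cofinal set of indices. Hence $y\in S$ by (A2).

By (A3), a point $y\in K(\bar\lambda)$ belongs to $S$ if, for some $y'\in K(\bar\lambda)$, we have $y+t(y'-y)\in S$ for arbitrarily small $t>0$. Together with (1), this gives $\operatorname{int}K(\bar\lambda)\subset S$. Applying the same observation with $y'\in\operatorname{int}K(\bar\lambda)$ gives $S=K(\bar\lambda)$. ∎

**Theorem 3.2.** For the problem (PMEP), assume that

(i) (A1)–(A3) hold and the values of $K$ are convex bodies;

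(ii) $\Lambda$ has character at most $\kappa$, where $\aleph_0\le\kappa<\mathfrak z(E)$.

Then $\Omega$ is closed on $\Lambda$.

*Proof.* Let $(\bar\lambda,\bar x)$ lie in the closure of the graph of $\Omega$. By (A1), $\bar x\in K(\bar\lambda)$. The point $(\bar\lambda,\bar x)$ has a neighborhood base of cardinality at most $\kappa$, so it is the limit of a net $(\lambda_i,x_i)_{i\in I}$ in the graph with $|I|\le\kappa$. It remains to verify (1).

Let $V=y+rB\subset K(\bar\lambda)$ with $r>0$, and put
$$A_j=V\setminus\bigcup_{i\ge j}\operatorname{int}K(\lambda_i),\qquad j\in I.$$
We claim that $A_j$ is avoidable in $V$. It is relatively closed. Let $O_1,\dots,O_k$ be nonempty open subsets of $V$. By lower continuity, there is $i\ge j$ such that $K(\lambda_i)$ meets all of them. As $K(\lambda_i)$ is regular closed, we can choose $z_l\in O_l\cap\operatorname{int}K(\lambda_i)$ for each $l$. The convex hull of these points lies in $\operatorname{int}K(\lambda_i)$ and so misses $A_j$. This proves the claim.

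By Lemma 2.4(b), the sets
$$A_{j,n}=\{z\in B\mid y+(r/n)z\in A_j\},\qquad j\in I,\ n\in\mathbb N,$$
are avoidable in $B$. There are at most $\kappa$ of them, so some $z\in B$ lies in none. Then $y+rz/n\in L$ for every $n$, and Lemma 3.1 applies. ∎

All our counterexamples come from the next construction.

**Lemma 3.3.** Let $\omega$ be the only nonisolated point of $\Lambda$, and put $K(\omega)=\overline B$. For $\lambda\ne\omega$, let $K(\lambda)\subset\overline B$ be nonempty and closed, and let $U_\lambda\ne E$ be an open set containing $K(\lambda)$. Assume that

(i) $d(y,K(\lambda))\to0$ as $\lambda\to\omega$, for each $y\in B$;

(ii) each $y\in E$ lies outside $U_\lambda$ for all $\lambda\neq\omega$ near $\omega$.

Fix $e\in\operatorname{int}C$. Then there is a bounded, separately continuous map $T:E\times\Lambda\to E^*$ such that the problem with $X=E$ and
$$f(y,x,\lambda)=\langle T(y,\lambda),x-y\rangle\,e$$
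satisfies (A1)–(A3) and has nonempty solution sets, while $\Omega$ is not closed at $\omega$.

*Proof.* Choose $u\in E^*$ and $w\in E$ with $\|u\|=\|w\|=u(w)=1$. Put $T(y,\omega)=u$ and
$$T(y,\lambda)=\frac{d(y,K(\lambda))}{d(y,K(\lambda))+d(y,E\setminus U_\lambda)}\,u\qquad(\lambda\ne\omega).$$
Each $T(\cdot,\lambda)$ is continuous. By (ii), each $T(y,\cdot)$ is constant near $\omega$. Hence (A2) and (A3) hold. The map $K$ is closed because its values are closed subsets of $K(\omega)$, and it is l.c. by (i).

We have $se\in\operatorname{int}C$ exactly when $s>0$. For $\lambda\ne\omega$, the operator $T(\cdot,\lambda)$ vanishes on $K(\lambda)$, so $\Omega(\lambda)=K(\lambda)$. On the other hand,
$$\Omega(\omega)=\{x\in\overline B\mid u(x)=-1\}.$$
This set contains $-w$ but not $0$. By (i), $(\omega,0)$ lies in the closure of the graph of $\Omega$. ∎

**Theorem 3.4.** Let $\kappa$ be an infinite cardinal, and assume that $E$ has a dense subset of cardinality at most $\kappa$. Then $E$ is $\kappa$-stable if and only if $\kappa<\mathfrak z(E)$.

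*Proof.* Sufficiency is Theorem 3.2. Suppose that $\kappa\ge\mathfrak z(E)$. Write $B=\bigcup_{\alpha<\kappa}A_\alpha$ with each $A_\alpha$ avoidable in $B$, and take a dense set $D\subset B$ with $|D|\le\kappa$.

Let $I$ consist of the triples $i=(S,F,n)$, where $S\subset\kappa$ and $F\subset D$ are nonempty finite sets and $n\in\mathbb N$. Order $I$ by inclusion in the first two entries and by size in the third. For such a triple, put
$$U_i=B\setminus\bigcup_{\alpha\in S}A_\alpha .$$
By Lemma 2.4(a), the open set $U_i$ contains a polytope $P_i$ that comes within $1/n$ of each point of $F$. Since $P_i$ is compact, there is $\delta_i>0$ such that the convex body $K(i)=P_i+\delta_i\overline B$ lies in $U_i$.

Let $\Lambda=I\cup\{\omega\}$, where the points of $I$ are isolated and the sets $\{\omega\}\cup\{i\mid i\ge j\}$ form a neighborhood base at $\omega$. This space is Hausdorff and has character at most $\kappa$. Condition (i) of Lemma 3.3 follows from the density of $D$. For (ii), a point of $A_\alpha$ lies outside $U_i$ as soon as $\alpha\in S$, and a point outside $B$ lies in no $U_i$. Lemma 3.3 now shows that $E$ is not $\kappa$-stable. ∎

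The space $\Lambda$ in this proof is Hausdorff and zero-dimensional, so it embeds in a power of $\mathbb R$. It is therefore a parameter set of the kind allowed in [8]. For $\kappa=\aleph_0$, passing to a cofinal sequence in $I$ replaces it by a convergent sequence.

**Corollary 3.5.** A normed space is $\kappa$-stable for every infinite cardinal $\kappa$ if and only if it is finite-dimensional.

*Proof.* Combine Lemma 2.4(c) with Theorems 3.2 and 3.4. ∎

We next enlarge and then shrink the class of feasible sets. No separability is required.

**Theorem 3.6.** Consider the problems (PMEP) in $E$ that satisfy (A1)–(A3) and have a first countable parameter space.

(a) $E$ is a Baire space if and only if $\Omega$ is closed at $\bar\lambda$ whenever all values of $K$ are regular closed and $K(\bar\lambda)$ is convex.

(b) $E$ is barrelled if and only if $\Omega$ is closed whenever all values of $K$ are slices.

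*Proof.* (a) Let $E$ be Baire, and repeat the proof of Theorem 3.2 with a sequence. Without convexity of $K(\lambda_i)$, the case $k=1$ of that argument still shows that each $A_j$ is nowhere dense. The countably many sets $A_{j,n}$ are then nowhere dense and cannot cover $B$. Hence (1) holds.

Conversely, let $E$ be the union of an increasing sequence of closed nowhere dense sets $F_n$, and put $U_n=B\setminus F_n$. Choose a maximal subset $N_n\subset U_n$ whose points are at mutual distance at least $1/n$. Around each point of $N_n$, take a closed ball contained in $U_n$ with positive radius at most $1/(4n)$. Let $K(n)$ be the union of these balls. They are at mutual distance at least $1/(2n)$, so $K(n)$ is regular closed. Maximality of $N_n$ and density of $U_n$ give $d(y,K(n))\le1/n$ for all $y\in B$. Lemma 3.3 applies to the convergent sequence $\Lambda=\mathbb N\cup\{\omega\}$.

(b) Let $E$ be barrelled and let $\lambda_n\to\bar\lambda$. It suffices to verify (1). Write $K(\lambda_n)=\overline B\cap\{u_n\ge c_n\}$ with $\|u_n\|=1$, and let $y\in\operatorname{int}K(\bar\lambda)\subset B$. If $y\in L$, take $z=0$. Otherwise, for all large $n$,
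$$0<a_n:=c_n-u_n(y)\le d(y,K(\lambda_n)),$$
and the right side tends to $0$. The functionals $u_n/a_n$ are thus unbounded in norm, and hence unbounded at some $z\in E$. Changing the sign of $z$ if necessary, we have $\limsup_n u_n(z)/a_n=+\infty$. For each small $t>0$, the point $y+tz$ lies in $B$ and satisfies $u_n(y+tz)\ge c_n$ for infinitely many $n$. This proves (1).

Conversely, suppose that $E$ is not barrelled. Choose a pointwise bounded sequence $(v_n)$ in $E^*$ with $\|v_n\|>n^2$, and put $u_n=v_n/n$. Then $u_n\to0$ pointwise and $\|u_n\|>n$. Define
$$K(n)=\overline B\cap\{u_n\ge1\},\qquad U_n=\{u_n>1/2\}.$$
Each $K(n)$ is a slice, and condition (ii) of Lemma 3.3 holds. Choose $w_n$ with $u_n(w_n)=1$ and $\|w_n\|\le2/\|u_n\|$. For $y\in B$, the points $y+(1-u_n(y))w_n$ tend to $y$ and eventually belong to $K(n)$. This gives (i), and Lemma 3.3 applies. ∎

In particular,
$$E\text{ is Baire}\ \Longrightarrow\ E\text{ is }\aleph_0\text{-stable}\ \Longrightarrow\ E\text{ is barrelled}.\tag{2}$$

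In infinite dimensions, a convex body is never norm compact. We therefore state upper continuity for the weak topology.

**Corollary 3.7.** For the problem (PMEP), let $\Lambda$ be first countable and let $\mathfrak z(E)>\aleph_0$, as is the case in every Banach space. Assume that

(i) $K$ is l.c., its values are convex bodies, and (A3) holds;

(ii) whenever $\lambda_n\to\bar\lambda$ and $x_n\in K(\lambda_n)$, a subsequence of $(x_n)$ converges weakly to a point of $K(\bar\lambda)$;

(iii) for each $y\in X$, the set $\{(x,\lambda)\mid f(y,x,\lambda)\notin\operatorname{int}C\}$ is sequentially closed when $X$ carries the weak topology.

Then $\Omega$ is u.c. at $\bar\lambda$ for the weak topology of $X$.

*Proof.* Otherwise there are a weakly open set $U\supset\Omega(\bar\lambda)$, a sequence $\lambda_n\to\bar\lambda$, and points $x_n\in\Omega(\lambda_n)\setminus U$. By (ii), we may assume that $x_n$ converges weakly to some $\bar x\in K(\bar\lambda)\setminus U$. The proof of Theorem 3.2 gives (1). The proof of Lemma 3.1, with (iii) in place of (A2), then gives $\bar x\in\Omega(\bar\lambda)$, a contradiction. ∎

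For a Minty variational inequality, $f(y,x,\lambda)=\langle T(y,\lambda),x-y\rangle$. Here (A3) and (iii) hold if each $T(\cdot,\lambda)$ is weak\* continuous on segments and each $T(y,\cdot)$ is norm continuous. Neither monotonicity nor local boundedness of $T$ is needed.

Now consider the Stampacchia problem

(PSEP) find $\bar x\in K(\lambda)$ such that $f(\bar x,y,\lambda)\notin-\operatorname{int}C$ for all $y\in K(\lambda)$,

with solution map $\Psi$.

**Theorem 3.8.** Theorems 3.2, 3.4 and 3.6 and Corollary 3.5 hold for (PSEP) and $\Psi$ when (A2) and (A3) are replaced by the following assumptions:

(i) each $f(\cdot,y,\cdot)$ is $C$-upper semicontinuous on $X\times\Lambda$;

(ii) each $f(x,\cdot,\lambda)$ is $C$-upper hemicontinuous.

*Proof.* The substitution $\tilde f(y,x,\lambda)=-f(x,y,\lambda)$ is a bijection between the two classes of problems, and it preserves solution sets. ∎

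**Remark 3.9.** In [8, Theorem 3.8], hemicontinuity is listed only for the assertion about upper continuity. It is also used there to prove closedness, and it cannot be omitted. Take $E=Y=\mathbb R$, $C=\mathbb R_+$, $\Lambda=[0,1/2]$ and $K(\lambda)=[\lambda,1]$. Put $f(0,x,\lambda)=x$, and $f(y,x,\lambda)=0$ for $y\ne0$. Then (A1) and (A2) hold, but $\Omega(0)=\{0\}$ and $\Omega(\lambda)=[\lambda,1]$ for $\lambda>0$.

**Example 3.10.** Let $E$ be an infinite-dimensional Banach space. By the Josefson–Nissenzweig theorem [15, Chapter XII], there are norm-one functionals $u_n$ that tend to $0$ pointwise. Put
$$K_{2n}=\overline B\cap\{u_n\ge\tfrac1{n+1}\},\qquad K_{2n+1}=\overline B\cap\{u_n\le-\tfrac1{n+1}\}.$$
Choose $w_n$ with $u_n(w_n)=1$ and $\|w_n\|\le2$. Moving $y\in B$ along $w_n$ shows that $d(y,K_m)\to0$. Thus Theorem 3.2 applies to this sequence with limit set $\overline B$.

However, no point belongs to $K_m$ eventually, since $K_{2n}\cap K_{2n+1}=\varnothing$. Also, if $K_{2n}$ or $K_{2n+1}$ contains $y+rB$, then $|u_n(y)|\ge r$. Hence no subsequence contains a common ball, and the interior-point lemmas of [6, 7, 8] do not apply.

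## STABLE DECISION SPACES

We first compute the threshold for separable Banach spaces. The corresponding value for covers of the Hilbert cube by $Z$-sets was found in [11].

**Theorem 4.1.** Let $E$ be separable and infinite-dimensional. Then $\mathfrak z(E)\le\operatorname{cov}(\mathcal M)$, with equality if $E$ is complete. Consequently, a separable infinite-dimensional Banach space is $\kappa$-stable if and only if $\kappa<\operatorname{cov}(\mathcal M)$.

*Proof.* Choose increasing finite-dimensional subspaces $E_n$ with dense union. Choose norm-one functionals $u_n$ vanishing on $E_n$, and vectors $w_n$ with $u_n(w_n)=1$ and $\|w_n\|\le2$. For fixed $n$, the open intervals
$$J_{n,k}=(2^{-n-k-1},\,2^{-n-k}),\qquad k\in\mathbb N,$$
are pairwise disjoint. With $H$ as in Lemma 2.5, define the relatively closed sets
$$A_{h,m}=\{x\in B\mid u_n(x)\notin J_{n,h(n)}\text{ for all }n\ge m\},\qquad h\in H,\ m\in\mathbb N.$$

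These sets cover $B$. Indeed, given $x\in B$, put $g(n)=k$ if $u_n(x)\in J_{n,k}$, and put $g(n)=1$ if there is no such $k$. Some $h\in H$ differs from $g$ at all $n\ge m$, for some $m$. Then $x\in A_{h,m}$.

Each $A_{h,m}$ is avoidable. By density, it suffices to consider a polytope $P$ with vertices in some $B\cap E_N$. Take $n\ge\max\{m,N\}$ and $t\in J_{n,h(n)}$. The functional $u_n$ equals $t$ on $P+tw_n$, so this translate misses $A_{h,m}$. Since $\|tw_n\|\le2^{1-n}$, the translation is arbitrarily small for large $n$. Hence $\mathfrak z(E)\le\operatorname{cov}(\mathcal M)$.

If $E$ is complete, then $B$ is a Polish space without isolated points, and Lemma 2.4(a) gives the reverse inequality. The last assertion follows from Theorem 3.4. ∎

Thus the $\aleph_1$-stability of $\ell^2$ is independent of the usual axioms of set theory. The next example shows, without additional axioms, that even a countable parameter space can cause failure.

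**Example 4.2.** Let $E=\ell^2$, and give von Neumann's set $\Lambda=\{0\}\cup\{\sqrt n\,e_n\mid n\ge2\}$ the weak topology. Each $\sqrt n\,e_n$ is isolated. The point $0$ is not, because $\liminf_n n\sum_{l=1}^k|y^l_n|^2=0$ for all $y^1,\dots,y^k\in\ell^2$. For $\lambda\ne0$, put
$$K(\lambda)=\overline B\cap\{y\mid\langle\lambda,y\rangle\ge1\},\qquad U_\lambda=\{y\mid\langle\lambda,y\rangle>1/2\}.$$
As $\lambda\to0$ through nonzero points, we have $\|\lambda\|\to\infty$ and $\langle\lambda,y\rangle\to0$ for every $y$. The computation at the end of the proof of Theorem 3.6 verifies the assumptions of Lemma 3.3. The resulting solution map is not closed at $0$.

For a broad class of spaces, stability is equivalent to completeness. The following result is modeled on Banakh's criterion for a space to be a countable union of $Z_\omega$-sets [10].

**Theorem 4.3.** Assume that

(i) $E$ is separable;

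(ii) there is a bounded linear operator $R:Z\to E$ with dense range, where $Z$ is a Banach space.

Then $E$ is $\aleph_0$-stable if and only if it is Baire. If, in addition, $E$ is a Borel subset of its completion, then $E$ is $\aleph_0$-stable if and only if it is complete.

*Proof.* By (2), a Baire space is $\aleph_0$-stable. Conversely, suppose that $E=\bigcup_mF_m$ with each $F_m$ closed and nowhere dense. Replacing $Z$ by the closed span of a countable set with dense image, we may assume that $Z$ is separable. Let $\mathcal W$ be a countable base of nonempty open subsets of $Z$, and define the relatively closed sets
$$A_{m,W}=\{x\in B\mid x+R(W)\subset F_m\},\qquad m\in\mathbb N,\ W\in\mathcal W.$$
For each $x\in B$, the closed sets $\{z\mid x+Rz\in F_m\}$ cover $Z$. By Baire's theorem, one of them contains some $W\in\mathcal W$. Hence the sets $A_{m,W}$ cover $B$.

We show that $A_{m,W}$ is avoidable. By density, it suffices to consider a polytope $R(Q)\subset B$, where $Q$ is a polytope in $Z$. Choose an open ball in $W$ with center $w$ and radius $\rho$. Cover $Q$ by open balls of radius $\rho$ with centers $q_1,\dots,q_s$. Since $F_m$ is nowhere dense, there are arbitrarily small $v\in E$ such that
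$$v+R(q_l+w)\notin F_m,\qquad l=1,\dots,s.$$
Given $q\in Q$, choose $l$ with $\|q-q_l\|<\rho$. Then $w'=w+q_l-q$ belongs to $W$, and
$$(Rq+v)+Rw'=v+R(q_l+w)\notin F_m.$$
Therefore $R(Q)+v$ misses $A_{m,W}$. It follows that $\mathfrak z(E)=\aleph_0$, and Theorem 3.4 shows that $E$ is not $\aleph_0$-stable.

Finally, a Baire normed space is nonmeager in its completion. By Pettis's theorem [16, Theorem 9.9], a nonmeager Borel subgroup of a Banach space is open. Thus a Baire space that is Borel in its completion is complete, and the converse is Baire's theorem. ∎

The last two examples show that neither implication in (2) can be reversed, even for separable spaces.

**Example 4.4.** Let $E=\{x\mid\sum_j|x_j|^{1/2}<\infty\}$ with the norm of $\ell^1$. This is a classical barrelled space. Indeed, a pointwise bounded family in $E^*=\ell^\infty$ is equicontinuous on the complete metric linear space $\ell^{1/2}$, by the Banach–Steinhaus theorem. It is therefore uniformly bounded on the unit vectors, and so bounded in $\ell^\infty$.

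The space $E$ is a proper dense $F_\sigma$ subspace of $\ell^1$. The operator $z\mapsto(4^{-j}z_j)_j$ from $\ell^\infty$ into $E$ is bounded and has dense range. By Theorem 4.3, $E$ is not $\aleph_0$-stable. Thus, for first countable parameter spaces, upper stability in $E$ holds for slices but fails for general convex bodies.

**Example 4.5.** Let $E$ be the linear span in $\ell^2$ of the vectors whose coordinates are all rational. Banakh [9] showed that this space is meager in itself but is not a countable union of $Z$-sets. We verify directly the two properties needed here.

If $x$ is a linear combination of $k$ rational vectors, its first $k+1$ coordinates satisfy a nontrivial linear relation with rational coefficients. Hence $E$ is a countable union of closed hyperplanes and is not Baire.

Now let $A_1,A_2,\dots$ be avoidable in $B$. We construct nested closed balls $D_m$ in $\ell^2$, with positive radii tending to $0$ and finitely supported rational centers $x^m$. For $m\ge1$ we require that $D_m\cap A_m=\varnothing$, and that $x^m$ and $x^{m-1}$ have the same first $m$ coordinates. Start with the ball $D_0$ of center $0$ and radius $1/2$.

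Given $D_{m-1}$, take an $m$-simplex in
$$\bigl(x^{m-1}+\operatorname{span}\{e_1,\dots,e_m\}\bigr)\cap\operatorname{int}D_{m-1}$$
with barycenter $x^{m-1}$. Move its vertices slightly within $E$ to obtain a polytope $P\subset\operatorname{int}D_{m-1}$ that misses $A_m$. If the move is small enough, the projection of $P$ onto the first $m$ coordinates still contains the projection of $x^{m-1}$. Thus some $x\in P$ has the same first $m$ coordinates as $x^{m-1}$.

The set $(E\cap\operatorname{int}D_{m-1})\setminus A_m$ is open in $E$. We can therefore approximate the remaining coordinates of $x$ by a finitely supported rational sequence and obtain $x^m$ in this set. Let $D_m$ be a sufficiently small closed ball centered at $x^m$.

The common point of the balls $D_m$ is $\lim_m x^m$. Its coordinates are rational, because each coordinate of $x^m$ is eventually constant. It belongs to $B$ and to no $A_m$. Hence $\mathfrak z(E)>\aleph_0$, and $E$ is $\aleph_0$-stable. This example also shows that assumption (ii) cannot be removed from the first assertion of Theorem 4.3.

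## CONCLUSION

Under the assumptions (A1)–(A3), with convex bodies as feasible sets in a separable normed space $E$, solution maps are closed for all parameter spaces of character at most an infinite cardinal $\kappa$ exactly when $\kappa<\mathfrak z(E)$. The threshold is $\operatorname{cov}(\mathcal M)$ in separable infinite-dimensional Banach spaces. For first countable parameter spaces, the variants with regular closed sets (convex at the reference parameter) and with slices characterize Baire and barrelled normed spaces, and the three conditions are distinct. The inequality $\kappa<\mathfrak z(E)$ is sufficient in every normed space. We have not determined whether it is necessary when the density of $E$ exceeds $\kappa$.
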